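\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Data-Driven Sensor Selection from\\ $n(m+p+1)$ Noise-Free Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long an experiment must last to find the sensors of an unknown linear system that have the largest $\mathcal{H}_2$ output energy. The system has order at most $n$, $m$ inputs, and $p$ nonzero candidate sensors, of which $q$ can be read at a time. The data are noise-free. We give an algorithm that, with probability one, computes the energy of every sensor at every horizon, and hence an optimal selection, from one trajectory of length $n(m+1+\lceil p/q\rceil)$. It needs no observability, controllability, stability, or rank condition on the data. The earlier guarantee for this problem needs a known observable set of sensors and a quadratic number of samples per candidate. For computing all these energies, our length is exactly the worst-case minimum when $q=1$ or $q=p$. For controllable systems, a second algorithm attains the minimum asymptotically for every $q$ as $n,m\to\infty$. For selection alone, with $n\ge2$ and a horizon of at least $n$, the optimal length is $\Theta(nm+np/q)$, whereas sensor schedules fixed in advance need $\Omega(nmp/q)$ steps.
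\end{abstract}

\section{Introduction}

A cyber-physical system (CPS) often has more sensors than its power supply or communication network can serve at once. A subset must then be chosen, and a standard criterion is the output energy that the subset captures, that is, an $\mathcal{H}_2$ norm \cite{summers,manohar}. When no model is available, this energy has to be learned from an experiment. The limit on simultaneous measurements applies during the experiment too, so the candidates compete for measurement time. This paper asks how much time is needed.

\textit{Related Work:} Fotiadis and Vamvoudakis \cite{fv} gave an algorithm that selects $\mathcal{H}_2$-optimal sensors from noise-free input-output data. Their main result \cite[Theorems 1--3]{fv} has two hypotheses. First, a set of sensors that makes the system observable is known, and it stays on while the candidates are evaluated. Second, a data matrix has rank $(Nm+n)(Nm+n+1)/2$, where $n$ is the order, $m$ is the number of inputs, and $N$ bounds the observability index. Each candidate is thus read at least that many times. With $p$ candidates and $q$ simultaneous readings, the experiment lasts $\Omega((Nm+n)^2p/q)$ steps. Zhang, Cansever and Li \cite{zhang} dispense with the observable set in a related allocation problem, and they allow noise. They assume a stable, controllable system whose sensors measure state coordinates, and they use several trajectories from the zero state with a fixed schedule.

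One may also identify the system first. Building on \cite{willems,vw}, Camlibel, van Waarde and Rapisarda \cite{shortest} found the shortest experiment that identifies a minimal system when all outputs are measured. Its worst-case length at order $n$ is $n(m+2)+m$, where the last $m$ steps account for a feedthrough term. Applied to $q$ sensors at a time on a controllable system, it gives a worst-case length of order $nmp/q$. Representations from data with a given pattern of missing samples are studied in \cite{alsalti}. We know of no earlier guarantee for general systems that avoids the product of $m$ and $p/q$.

\textit{Contributions:} We replace this product by a sum and prove matching lower bounds. Throughout, the data are noise-free, an order bound $n$ is known, no sensor is a zero row, and guarantees hold with probability one over a random input.
\begin{enumerate}
\item The conclusion of \cite[Theorems 1--3]{fv} is obtained without either of its hypotheses, from $n(m+1+\lceil p/q\rceil)$ steps (Theorem~\ref{th:main}).
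\item Computing the energies of all sensors at all horizons takes at least
\begin{equation}\label{eq:L0}
L_0=\max\{n(m+2),\ n(m+p+1)/q\}
\end{equation}
steps in the worst case (Theorem~\ref{th:eval}). With one sensor at a time, the minimum is therefore exactly $n(m+p+1)$. For controllable systems, $(1+o(1))L_0$ steps suffice for every $q$ as $n,m\to\infty$ (Theorem~\ref{th:shared}).
\item For $n\ge2$ and a horizon of at least $n$, selection alone takes at least $\max\{(n-1)m,np/q\}$ steps. Fixed schedules need order $nmp/q$ steps. So do deterministic procedures, if at most half of the sensors are selected (Theorem~\ref{th:select}).
\end{enumerate}
Several ingredients are borrowed. The rank argument in Lemma~\ref{le:span} is that of Hautus' proof of Heymann's lemma \cite{hautus}; see also \cite{vw}. Passing from one good input to almost every input is standard; see \cite{boulle} for a general form. Our models have the block triangular form of Luenberger \cite{luenberger}. Raising the order of a recurrence until it fits is in the spirit of Berlekamp--Massey decoding and its early termination \cite{massey,kaltofen}. Testing each sensor against what is already known parallels adaptive matrix completion \cite{ks}, although here the state evolves during the measurements and a missed sample cannot be revisited.

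\textit{Notation:} We write $\N=\{0,1,\ldots\}$, $\rho(\cdot)$ for the spectral radius, $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $e_i$ for the $i$-th standard basis vector. Empty sums are zero, and matrices may have no rows or columns. We use without comment that the zero set of a nonzero polynomial has Lebesgue measure zero.

\section{Problem Formulation}

\subsection{System and Preliminaries}

The plant is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad y_j(t)=c_jx(t),\quad j=1,\ldots,p,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $x(0)=x_0$. The rows $c_j$ form the matrix $C$. All of $A,B,C,x_0$ are unknown, and the state cannot be reset.

\begin{assumption}\label{as}
The integer $n$ is known, and $c_j\ne0$ for every $j$.
\end{assumption}

\begin{remark}
An upper bound on the order suffices, because \eqref{eq:sys} need not be minimal and can be padded with idle states. If zero rows are allowed, the proof of Theorem~\ref{th:main} gives the same result with one more step.
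\end{remark}

\subsection{Observability Indices}

Let $g_j(i)=c_jA^iB$ be the Markov parameters of sensor $j$. The finite-horizon and discounted infinite-horizon costs of \cite{fv} are
\begin{equation}\label{eq:cost}
J_T(j)=\sum_{i=0}^{T-1}\norm{g_j(i)}^2,\qquad
J_\infty(j)=\sum_{i=0}^{\infty}a^{2i}\norm{g_j(i)}^2,
\end{equation}
where $a\in(0,1)$ and $a\rho(A)<1$. Given $1\le p'<p$ and $T\in\N\cup\{\infty\}$, an \emph{optimal selection} is a set $\gamma$ of $p'$ sensors that maximizes $\sum_{j\in\gamma}J_T(j)$.

\subsection{Data-Driven Evaluation and Selection}

There are $q$ measurement \emph{channels}, $1\le q\le p$. The setting of \cite{fv} is $q=p'$. At each $t=0,\ldots,L-1$, a \emph{procedure of length $L$} reads $y_j(t)$ for at most $q$ sensors and then applies $u(t)$. Its choices and its output are Borel functions of the earlier readings and of a random seed. Arithmetic is exact. We consider two tasks:
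\begin{enumerate}
\item \emph{Evaluation:} return $J_T(j)$ for all $j$ and all $T\in\N$, for instance through formulas.
\item \emph{Selection:} return an optimal selection for one given horizon.
\end{enumerate}
A procedure \emph{solves} a task on a class of systems if, for each system in the class and each $x_0$, it is correct with probability one over the seed. In particular, no set of exceptional systems is excluded.

\section{Data-Driven Estimation of the Cost of One Sensor}

We process the sensors one after another and keep a model of the dynamics seen so far. This section shows that a sensor which adds $\nu$ states to the model can be evaluated from $n+\nu(m+1)$ readings, apart from one boundary case at time zero. The number $\nu$ need not be known beforehand.

\subsection{Excitation over Short Windows}

Let the inputs $u(t)$ be independent with law $\mathcal{N}(0,I_m)$. For $s\in\N$, define
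\[
\X_s=\im\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}+\spn\{A^tx_0:t\ge s\}.
\]
This is the smallest $A$-invariant subspace containing $x(s)$ and $\im B$. It does not depend on the input, it contains $x(t)$ for $t\ge s$, and $\X_{s+1}\subseteq\X_s$. For $\nu\in\N$, the stacked vector
\[
w_\nu(t)=\big(x(t),u(t),\ldots,u(t+\nu-1)\big)\in\R^{n+\nu m}
\]
satisfies $w_\nu(t+1)=Fw_\nu(t)+Gu(t+\nu)$, where $(F,G)$ is $(A,B)$ preceded by $\nu$ input delays. Define the windows
\[
\I(s,\nu)=\{s,\ldots,s+n+\nu m-1\},\qquad\text{except that }\I(0,0)=\{0,\ldots,n\}.
\]

\begin{lemma}\label{le:span}
With probability one, for all $s,\nu\in\N$,
\begin{equation}\label{eq:span}
\spn\{w_\nu(t):t\in\I(s,\nu)\}=\X_s\times\R^{\nu m}.
\end{equation}
\end{lemma}
\begin{proof}
There are countably many pairs $(s,\nu)$, so we may fix one. The inclusion $\subseteq$ is clear. Condition on the inputs before time $s+\nu$, and suppose first that $w_\nu(s)\neq0$.

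Any $F$-invariant subspace containing $\im G$ contains $\{0\}\times\R^{\nu m}$, since $F$ shifts the input blocks. It then also contains $\im B\times\{0\}$. Hence $\mathcal{W}=\X_s\times\R^{\nu m}$ is the smallest $F$-invariant subspace containing $w_\nu(s)$ and $\im G$. Let $d=\dim\mathcal{W}\le n+\nu m$.

Suppose that $w_\nu(s),\ldots,w_\nu(s+i-1)$ are linearly independent, with span $\mathcal{V}$ and $1\le i<d$. If every value of the next input gave $w_\nu(s+i)\in\mathcal{V}$, then $\im G\subseteq\mathcal{V}$, and
\[
Fw_\nu(t)=w_\nu(t+1)-Gu(t+\nu)\in\mathcal{V},\qquad s\le t<s+i.
\]
So $\mathcal{V}$ would be $F$-invariant and would contain $\mathcal{W}$, contradicting $i<d$. By induction, some input makes the first $d$ vectors independent. Their Gram determinant is thus a nonzero polynomial in the remaining inputs, and \eqref{eq:span} holds almost surely.

It remains to consider $w_\nu(s)=0$. This has probability zero if $\nu\ge1$, and also if $s\ge1$ and $B\ne0$. If $\nu=0$, $B=0$ and $x(s)=0$, then $\X_s=\{0\}$ and \eqref{eq:span} is trivial. Finally, if $s=\nu=0$ and $x_0=0$, then $\X_0=\X_1$ and $\I(1,0)\subset\I(0,0)$, so the case $s=1$ applies.
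\end{proof}

Since \eqref{eq:span} holds for all windows at once, it applies to windows chosen from the data.

\subsection{Extending a Partial Model}

\begin{definition}
A \emph{model} of order $k$ consists of matrices $\hat A\in\R^{k\times k}$, $\hat B\in\R^{k\times m}$ and a simulated state obeying $\xi(t+1)=\hat A\xi(t)+\hat Bu(t)$. It is \emph{valid at time $s$} if every eigenvalue of $\hat A$ is an eigenvalue of $A$, and some $P\in\R^{k\times n}$ satisfies
\[
P\X_0=\R^k,\qquad PB=\hat B,\qquad (PA-\hat AP)\X_s=\{0\},\qquad \xi(s)=Px(s).
\]
\end{definition}

The matrix $P$ is used only in the analysis. A valid model has $\xi(t)=Px(t)$ for all $t\ge s$, and it stays valid at later times. The empty model, with $k=0$, is always valid.

Fix a model that is valid at time $s$, and a sensor $j$. The \emph{regression of order $\nu$} is
\begin{equation}\label{eq:reg}
y_j(t+\nu)=\sum_{i=0}^{\nu-1}\big(\alpha_iy_j(t+i)+\beta_iu(t+i)\big)+h\xi(t),
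\end{equation}
with unknowns $\alpha_i\in\R$, $\beta_i\in\R^{1\times m}$ and $h\in\R^{1\times k}$. From \eqref{eq:sys},
\begin{equation}\label{eq:expand}
y_j(t+i)=c_jA^ix(t)+\sum_{l=0}^{i-1}g_j(i-1-l)u(t+l).
\end{equation}
For $t\ge s$, the left side of \eqref{eq:reg} minus the right side therefore equals $[\eta\ \ \eta_0\ \cdots\ \eta_{\nu-1}]\,w_\nu(t)$, where
\begin{equation}\label{eq:eta}
\eta=c_jA^\nu-\sum_{i=0}^{\nu-1}\alpha_ic_jA^i-hP,\qquad
\eta_l=g_j(\nu-1-l)-\sum_{i=l+1}^{\nu-1}\alpha_ig_j(i-1-l)-\beta_l.
\end{equation}
Call the coefficients \emph{exact} if $\eta\X_s=\{0\}$ and every $\eta_l$ is zero. The second requirement can always be met by the choice of the $\beta_l$. The \emph{increment} of sensor $j$ is the least order at which exact coefficients exist. It is at most $n$ by the Cayley--Hamilton theorem.

\begin{lemma}\label{le:extend}
Let a model of order $k$ be valid at time $s$, and let $\nu$ be the increment of sensor $j$. Then $k+\nu\le\dim\X_0$. Moreover, from exact coefficients of order $\nu$, the inputs, and readings $y_j(\tau),\ldots,y_j(\tau+\nu-1)$ with $\tau\ge s$, one can compute a model $(\hat A_+,\hat B_+,\xi_+)$ of order $k+\nu$ that is valid at time $\tau$, and a row $\hat c_j$ such that
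\begin{equation}\label{eq:markov}
g_j(i)=\hat c_j\hat A_+^i\hat B_+\qquad\text{for all }i\in\N.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_+$ be $P$ with the rows $c_j,c_jA,\ldots,c_jA^{\nu-1}$ appended. Suppose that some $c_jA^i$, $i<\nu$, agreed on $\X_0$ with a combination of the rows above it. The same would hold on $\X_s\subseteq\X_0$, giving exact coefficients of order $i<\nu$. Hence the rows of $P_+$ are independent on $\X_0$. This gives $P_+\X_0=\R^{k+\nu}$ and $k+\nu\le\dim\X_0$.

If $\nu=0$, keep the model and set $\hat c_j=h$. Otherwise, the equations $\eta_l=0$ for $l=\nu-1,\ldots,0$ yield $g_j(0),\ldots,g_j(\nu-1)$ in turn. Let $\Gamma\in\R^{\nu\times\nu}$ be the companion matrix with ones on its superdiagonal and last row $[\alpha_0\ \cdots\ \alpha_{\nu-1}]$. Set
\[
\hat A_+=\begin{bmatrix}\hat A&0\\ e_\nu h&\Gamma\end{bmatrix},\qquad
\hat B_+=\begin{bmatrix}\hat B^\T&g_j(0)^\T&\cdots&g_j(\nu-1)^\T\end{bmatrix}^\T,\qquad
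\hat c_j=e_{k+1}^\T.
\]
Then $P_+B=\hat B_+$, and $(P_+A-\hat A_+P_+)\X_s=\{0\}$ because $\eta\X_s=\{0\}$. The vector $\xi_+(\tau)=P_+x(\tau)$ is obtained from $\xi(\tau)$ and \eqref{eq:expand}.

To check the eigenvalues, consider the polynomials $f$ such that $c_jf(A)$ agrees on $\X_s$ with a combination of the rows of $P$. They form an ideal, because $A\X_s\subseteq\X_s$ and $PA=\hat AP$ on $\X_s$. The ideal contains the characteristic polynomial of $A$. By minimality of $\nu$, it is generated by $z^\nu-\sum_i\alpha_iz^i=\det(zI-\Gamma)$. So every eigenvalue of $\Gamma$ is one of $A$, and the new model is valid.

In both cases $c_j=\hat c_jP_+$ on $\X_s$. The columns of $A^iB$ lie in $\X_s$, so $P_+A^iB=\hat A_+^i\hat B_+$ by induction on $i$. This proves \eqref{eq:markov}.
\end{proof}

\subsection{Data-Driven Stopping Rule}

The increment and the exact coefficients can both be read off the data.

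\begin{lemma}\label{le:test}
Let \eqref{eq:span} hold, and let the model be valid at time $s$. The solutions of \eqref{eq:reg} over $t\in\I(s,\nu)$ are precisely the exact coefficients of order $\nu$. These equations involve $n+\nu(m+1)$ consecutive readings of sensor $j$ starting at time $s$, or $n+1$ readings if $s=\nu=0$.
\end{lemma}
\begin{proof}
The equations say that $[\eta\ \ \eta_0\ \cdots\ \eta_{\nu-1}]$ annihilates $w_\nu(t)$ for $t\in\I(s,\nu)$. By \eqref{eq:span}, this means that it annihilates $\X_s\times\R^{\nu m}$, which is exactness. The number of readings is $|\I(s,\nu)|+\nu$.
\end{proof}

Once \eqref{eq:markov} holds, the costs \eqref{eq:cost} are given by
\begin{equation}\label{eq:J}
J_T(j)=\tr\big(\hat B_+^\T\hat W_j(T)\hat B_+\big),\qquad T\in\N\cup\{\infty\},
\end{equation}
where $\hat W_j(0)=0$ and
\[
\hat W_j(t+1)=\hat A_+^\T\hat W_j(t)\hat A_++\hat c_j^\T\hat c_j,\qquad
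\hat W_j(\infty)=a^2\hat A_+^\T\hat W_j(\infty)\hat A_++\hat c_j^\T\hat c_j.
\]
The last equation has a unique solution, since $a\rho(\hat A_+)\le a\rho(A)<1$.

\section{Data-Driven Sensor Selection}

\subsection{Sequential Algorithm}

The increments of successive sensors sum to at most $n$. The term of Lemma~\ref{le:test} that depends on $m$ thus totals at most $n(m+1)$, however many sensors there are. Algorithm~\ref{al:main} exploits this on each channel.

\begin{algorithm}[ht]
\caption{Sequential Data-Driven Sensor Selection}\label{al:main}
\begin{algorithmic}[1]
\State Apply independent inputs $u(t)\sim\mathcal{N}(0,I_m)$ throughout.
\State Split the sensors into $q$ groups of size at most $\lceil p/q\rceil$, one per channel.
\For{each group, in parallel}
\State Set $s\gets0$ and start from the empty model.
\For{each sensor $j$ of the group}
\State Start reading sensor $j$ at time $s$.
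\State Test \eqref{eq:reg} over $\I(s,\nu)$ for $\nu=0,1,\ldots$ as the readings arrive, until it is solvable.
\State Apply Lemma~\ref{le:extend} to any solution, with $\tau=s$, and store $(\hat A_+,\hat B_+,\hat c_j)$.
\State Adopt the extended model, and set $s$ to the time after the last reading.
\EndFor
\EndFor
\State Compute the costs from \eqref{eq:J} and select $p'$ sensors of largest cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold. For every $A,B,C,x_0$, with probability one, Algorithm~\ref{al:main} ends within
\[
L_1=n\big(m+1+\lceil p/q\rceil\big)
\]
steps and returns a realization of the transfer function of each sensor. In particular, it gives the exact costs \eqref{eq:cost} for all sensors, all horizons and all admissible discount factors, and an optimal selection for each of these costs.
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{le:span}, and fix a group of $b\le\lceil p/q\rceil$ sensors. Suppose that the model is valid when a sensor is taken up. By Lemma~\ref{le:test}, the tests stop at the increment of that sensor and return exact coefficients. By Lemma~\ref{le:extend}, the next model is valid and \eqref{eq:markov} holds. By induction, all stored realizations are correct, and the increments satisfy
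\[
\nu_1+\cdots+\nu_b\le\dim\X_0 .
\]
If $\nu_1\ge1$, the group uses $bn+(m+1)\sum_i\nu_i\le L_1$ steps. If $\nu_1=0$, it uses one step more than this sum. In that case the first sensor has increment zero relative to the empty model at time $0$, so its nonzero row annihilates $\X_0$. Hence $\dim\X_0\le n-1$, and the group uses at most $bn+(m+1)(n-1)+1\le L_1$ steps.

The costs follow from \eqref{eq:J}. Sorting is optimal because the objective is a sum over sensors.
\end{proof}

On the null event that the algorithm has not ended after $L_1$ steps, we stop it and return anything. It is then a procedure of length $L_1$.

\subsection{Sharing One Model among the Channels}

In Algorithm~\ref{al:main}, every channel may end up learning the same dynamics. This can cost a factor of up to two when $1<q<p$. For controllable systems we remove that factor asymptotically: one channel extends the model while the others collect short blocks of readings from all sensors. Throughout this subsection $(A,B)$ is controllable, so $\X_s=\R^n$ for all $s$. We first need a version of Lemma~\ref{le:span} for scattered times.

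\begin{lemma}\label{le:scatter}
Let $H\in\R^{d\times(n+\nu m)}$ have full row rank, and let $n\le t_1<\cdots<t_d$. Then $H[w_\nu(t_1)\ \cdots\ w_\nu(t_d)]$ is nonsingular with probability one.
\end{lemma}
\begin{proof}
The determinant is a polynomial in the inputs, so one good input suffices. The inputs before time $n+\nu$ can give $w_\nu(n)$ any value, and $(F,G)$ is controllable. Choose $K$ such that $F+GK$ has distinct positive eigenvalues $\lambda_i$, with a basis of eigenvectors $v_i$. Number them so that $Hv_1,\ldots,Hv_d$ are independent. Steer to $w_\nu(n)=v_1+\cdots+v_d$, and then apply $u(t+\nu)=Kw_\nu(t)$. The matrix becomes
\[
[Hv_1\ \cdots\ Hv_d]\,\big[\lambda_i^{t_l-n}\big]_{i,l=1}^d .
\]
The second factor is nonsingular, because a nonzero polynomial with at most $d$ terms has at most $d-1$ positive roots by Descartes' rule of signs.
\end{proof}

Set
\[
\kappa=\min\{n,m\},\quad R=\lceil\sqrt\kappa\,\rceil,\quad \Delta=\lceil n/R\rceil,\quad \mu=m+R+2,\quad M=\max\{\mu,\lceil(\mu+p)/q\rceil\}.
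\]
The experiment starts with $n$ steps without readings. Rounds $0,\ldots,R$ follow, each lasting $M\Delta$ steps. Within a round, each channel is divided into $M$ slots of $\Delta$ consecutive steps. The first $\mu$ slots of the first channel are set aside. Of the other $qM-\mu\ge p$ slots, one is given to each sensor. The $\mu R\Delta$ steps set aside in rounds $1,\ldots,R$ are the \emph{reserved steps}.

A time $t$ is \emph{usable} for $(j,\nu)$ if $y_j(t),\ldots,y_j(t+\nu)$ have all been read. \emph{Test $(j,\nu)$} succeeds if \eqref{eq:reg} has a solution over all usable times.

These tests need $\xi(t)=Px(t)$ for all $t\ge n$, including times before the model was last extended. To obtain it from $\xi(\tau)$, $\tau\ge n$, solve
\[
\hat A^\tau\zeta=\xi(\tau)-\sum_{l=0}^{\tau-1}\hat A^{\tau-1-l}\hat Bu(l),
\]
and simulate the model from $\zeta$ at time $0$. Since $PA=\hat AP$, the vector $Px_0$ is a solution. Any other solution differs from it by an element of $\ker\hat A^\tau=\ker\hat A^n$, which has no effect at times $t\ge n$.

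\begin{algorithm}[ht]
\caption{Data-Driven Sensor Selection with a Shared Model}\label{al:shared}
\begin{algorithmic}[1]
\State Run the rounds with independent inputs $u(t)\sim\mathcal{N}(0,I_m)$. Start from the empty model, $k=0$.
\While{$k<n$ and, just before the next reserved step, some test $(j,0)$ fails}
\State Fix one such $j$.
\State For $\nu=1,2,\ldots$, read sensor $j$ in the next $\mu$ reserved steps, until test $(j,\nu)$ succeeds.
\State Extend the model by Lemma~\ref{le:extend}, with $\tau$ a usable time, and set $k\gets k+\nu$.
\EndWhile
\State After the last round, take $\hat c_j=h$ from test $(j,0)$ for every $j$.
\State Compute the costs from \eqref{eq:J} with the final model, and select $p'$ sensors of largest cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:shared}
Let Assumption~\ref{as} hold and let $(A,B)$ be controllable. For every $x_0$, with probability one, Algorithm~\ref{al:shared} returns the exact costs \eqref{eq:cost} and an optimal selection. With $L_0$ as in \eqref{eq:L0}, its length is
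\[
L_2=n+(R+1)M\Delta\le\big(1+20/\sqrt{\kappa}\big)L_0 .
\]
\end{theorem}
\begin{proof}
The matrix $P$ built by repeated use of Lemma~\ref{le:extend} depends only on $(A,C)$ and on the ordered list of sensors used. It thus ranges over a finite set. Fix such a $P$, with $k$ rows, and a sensor $j$ with increment $\nu^\star$. By \eqref{eq:expand}, the $k+\nu(m+1)$ regressors in \eqref{eq:reg} form a vector $Hw_\nu(t)$. Here $H$ is block triangular, with diagonal blocks $I_{\nu m}$ and the matrix with rows $P,c_j,\ldots,c_jA^{\nu-1}$. So $H$ has full row rank for $\nu\le\nu^\star$. For $\nu<\nu^\star$, it keeps full row rank when the row that gives $y_j(t+\nu)$ is added.

Almost surely, Lemma~\ref{le:scatter} holds for all these matrices and all tuples of times at once. On that event:
\begin{itemize}
\item[(a)] for $\nu<\nu^\star$, test $(j,\nu)$ fails if there are at least $k+\nu(m+1)+1$ usable times;
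\item[(b)] test $(j,\nu^\star)$ succeeds, since exact coefficients solve it. With at least $k+\nu^\star(m+1)$ usable times, its solution is unique and hence exact.
\end{itemize}

We show by induction that, whenever the loop condition is checked, the model is valid and exactly $\mu k$ reserved steps have been used. Suppose this holds, with $k<n$. The next reserved step lies in round $r=\lfloor k/\Delta\rfloor+1\le R$. Rounds $0,\ldots,r-1$ are complete, so every sensor has $r$ blocks of readings, of total length $r\Delta\ge k+1$. By (a) and (b), test $(j,0)$ fails exactly when the increment of $j$ is positive.

Let $j$ be the chosen sensor, and let $1\le\nu\le\nu^\star$. Since $k+\nu^\star\le n\le R\Delta$, the next $\mu\nu$ reserved steps exist. They form at most $R-r+1$ blocks of consecutive times, disjoint from the earlier $r$ blocks. A block of length $b$ contains at least $b-\nu$ usable times. Test $(j,\nu)$ therefore has at least
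\[
k+1+\mu\nu-(R+1)\nu=k+1+\nu(m+1)
\]
usable times. By (a) and (b), the inner loop stops at $\nu^\star$ with exact coefficients. Lemma~\ref{le:extend} completes the induction.

When the loop ends, every increment is zero, either because all tests succeeded or because $k=n$. After the last round each sensor has at least $n\ge k$ readings. So (b) and Lemma~\ref{le:extend} give \eqref{eq:markov} for every sensor.

For the length, put $\varepsilon=1/\sqrt\kappa\le1$ and note that $\sqrt\kappa\le R\le2\sqrt\kappa$. Then
\[
(R+1)\Delta\le n+n/R+R\le(1+3\varepsilon)n,\qquad M\le L_0/n+R+2\le(1+4\varepsilon)L_0/n,\qquad n\le\varepsilon L_0 .
\]
Hence $L_2\le(1+8\varepsilon+12\varepsilon^2)L_0\le(1+20\varepsilon)L_0$.
\end{proof}

\subsection{Computational Complexity and Volumetric Measures}

Both algorithms use polynomially many arithmetic operations. Algorithm~\ref{al:main} runs $p$ tests of order zero, each of size $O(n)$. It also runs at most $n$ tests of positive order per channel, each of size $O(nm)$. The tests thus cost $O(pn^3+qn^4m^3)$ operations. What remains is simulation and the solution of Lyapunov equations of order at most $n$.

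The volumetric measures of \cite{manohar,fv} are the log-determinants of $\sum_{j\in\gamma}\sum_{i<T}g_j(i)^\T g_j(i)$ and of its discounted analogue. They depend only on the Markov parameters. The same experiments therefore evaluate them exactly for every set $\gamma$.

\section{Lower Bounds on the Length of the Experiment}

The bounds below allow the input and the schedule to depend on the data in any measurable way, unless stated otherwise. They hold already on the class $\mathcal{C}$ of stable, controllable systems that satisfy Assumption~\ref{as}. All our examples have $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ with distinct $\lambda_i\in(0,1)$. Such a system is controllable whenever $B$ has no zero row.

We repeatedly use the following reduction. Draw the system from a probability distribution on $\mathcal{C}$. If a procedure solves a task on $\mathcal{C}$, then by Fubini's theorem almost every seed gives a deterministic procedure that is correct for almost every system. We view its readings as successive scalar \emph{queries} about the unknown parameters. Each query is determined by the earlier answers.

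\subsection{Adaptive Queries}

The first lemma makes parameter counting rigorous when the queries are chosen discontinuously. Part 1 of the second is a standard fact about Gaussian measures \cite{ibc}.

\begin{lemma}\label{le:dim}
Let $U\subseteq\R^d$ be open. Let a deterministic procedure make at most $\ell<d$ queries about $\theta\in U$, each a real-analytic function on $U$. If the sequence of answers is injective on a Borel set $S\subseteq U$, then $S$ has Lebesgue measure zero.
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$, the set $S$ has at most one point. For $\ell\ge1$, we may assume that $U$ is connected. Let $f$ be the first query. If $f$ is constant, omit it and apply the induction hypothesis. Otherwise $\nabla f$ vanishes only on a null set. The rest of $U$ is covered by countably many analytic charts in which $f$ is the first coordinate. On each slice $\{f=\text{const}\}$ of a chart, the procedure makes at most $\ell-1$ further analytic queries in $d-1$ variables. So $S$ meets each slice in a null set, and Fubini's theorem concludes the proof.
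\end{proof}

\begin{lemma}\label{le:gauss}
Let $v_1,\ldots,v_b$ be independent with law $\mathcal{N}(0,I_d)$, $d\ge1$. Let a deterministic procedure make a bounded number of queries, each an affine function of a single $v_j$. Let $\Pi_j$ be the orthogonal projector onto the span of the gradients of the queries about $v_j$.
\begin{enumerate}
\item The answers determine $\Pi_j$ and $\Pi_jv_j$. Given the answers, the $v_j$ are independent with laws $\mathcal{N}(\Pi_jv_j,I_d-\Pi_j)$.
\item With positive probability, $\norm{\Pi_jv_j}>1$ for all $j$ with $\Pi_j=I_d$, and $\norm{\Pi_jv_j}<1$ for all other $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove part 1 by induction on the number of queries. If the gradient of the next query lies in the current range of $\Pi_j$, its answer is already known. Otherwise, the answer is equivalent to $e^\T v_j$, where $e$ is a unit vector that is orthogonal to this range and determined by the past. Given the past, $e^\T v_j$ is standard normal and independent of the other unrevealed components.

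For part 2, require $|e^\T v_j|<1/\sqrt d$ at the first $d-1$ informative queries about each $v_j$, and $|e^\T v_j|>1$ at the $d$-th. There are at most $bd$ requirements. Given the past, each has probability at least a fixed positive constant. So all are met with positive probability, and together they imply the claim.
\end{proof}

\subsection{Evaluation of the Costs}

\begin{theorem}\label{th:eval}
Every procedure that solves evaluation on $\mathcal{C}$ has length $L\ge L_0$.
\end{theorem}
\begin{proof}
Choose an open box $\Lambda\subset(0,1)^n$ on which the products $\lambda_i\lambda_l$, $i\le l$, range over pairwise disjoint intervals. Fix $c_1=[1\ \cdots\ 1]$. Independently, draw $\lambda$ uniformly from $\Lambda$, the entries of $c_2,\ldots,c_p$ uniformly from $(1,2)$, and the entries of $B$ and $x_0$ from $\mathcal{N}(0,1)$. The parameter
\[
\theta=(\lambda,c_2,\ldots,c_p,B,x_0)
\]
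has a positive density on an open subset of $\R^{d}$, where $d=n(m+p+1)$. Fix a seed for which the procedure is correct for almost every $\theta$. We show that the answers are injective on a set of full measure.

\emph{1) The costs determine $\lambda$ and $C$.} For $t\in\N$,
\[
J_{t+1}(j)-J_t(j)=\sum_{i,l=1}^nc_{ji}c_{jl}(BB^\T)_{il}(\lambda_i\lambda_l)^t .
\]
A finite sum of exponentials with distinct bases determines its nonzero terms. Almost surely $B$ has no zero row, and then the coefficient $c_{ji}^2(BB^\T)_{ii}$ of the base $\lambda_i^2$ is positive. This base is recognized by the interval in which it lies. Taking $j=1$ gives $\lambda_i$ and $(BB^\T)_{ii}$. The other values of $j$ then give $c_{ji}>0$.

\emph{2) For almost every $(\lambda,C)$, any $n$ rows $c_jA^t$ with distinct pairs $(j,t)$ are independent.} Set $\omega_1=1$. The $i$-th entry of $c_jA^t$ is the monomial $\omega_jz^t$, evaluated at $(\omega_2,\ldots,\omega_p,z)=(c_{2i},\ldots,c_{pi},\lambda_i)$. Distinct monomials are linearly independent, so some choice of $n$ evaluation points gives a nonsingular matrix. Each of the countably many determinants is thus a nonzero polynomial.

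\emph{3) Given $(\lambda,C)$, the answers determine $(B,x_0)$.} Fix $(\lambda,C)$ as in step 2, such that the procedure is correct for almost every $v=(B,x_0)$. The readings are linear queries about $v$. Let $\mathcal{K}$ be their common kernel. By Lemma~\ref{le:gauss}, the conditional law of $v$ has support $v+\mathcal{K}$.

Now $J_n(1)=\tr(B^\T QB)$, where $Q=\sum_{i<n}A^ic_1^\T c_1A^i$ is positive definite. This cost is almost surely a function of the answers. So, almost surely, it is constant on $v+\mathcal{K}$, which forces every element of $\mathcal{K}$ to have the form $(0,x)$. Then $\mathcal{K}$ has codimension at least $nm$, so at least $nm\ge n$ distinct pairs $(j,t)$ were read. An element $(0,x)\in\mathcal{K}$ satisfies $c_jA^tx=0$ for all these pairs. By step 2, $\mathcal{K}=\{0\}$.

Let $S$ be a Borel set of full measure on which the procedure is correct, $B$ has no zero row, and $\mathcal{K}=\{0\}$. Two points of $S$ with the same answers have the same costs, and hence the same $(\lambda,C)$. They also have the same inputs and schedule, and hence the same $(B,x_0)$ because $\mathcal{K}=\{0\}$. Each reading is a polynomial in $\theta$ once the earlier answers are fixed. Lemma~\ref{le:dim} therefore gives $qL\ge n(m+p+1)$.

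Finally, take all $p$ rows equal to $c_1$. Each step then yields at most one distinct query. The argument above with $p=q=1$ gives $L\ge n(m+2)$.
\end{proof}

\subsection{Selection}

A selection is a discrete object, so counting parameters does not bound the effort needed to find it. A direct argument shows that it saves at most a constant factor over evaluation.

\begin{theorem}\label{th:select}
Let $n\ge2$ and $1\le p'<p$, and fix a horizon $n\le T\le\infty$. Every procedure of length $L$ that solves selection on $\mathcal{C}$ satisfies the following.
\begin{enumerate}
\item $L\ge\max\{(n-1)m,\ np/q\}$.
\item If its sensor schedule depends on the seed only, then $L\ge(n-1)mp/q$.
\item If it uses no seed, then $L\ge(n-1)m(p-p')/q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a diagonal $A$ as above and $x_0=0$. Let $A'$ and $B'$ denote the leading $(n-1)\times(n-1)$ block of $A$ and the first $n-1$ rows of $B$. Let $\mathbf{1}$ be the row of $n-1$ ones. All Gramians are taken over the horizon $T$, with discount $a$ if $T=\infty$.

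\emph{The bound $np/q$.} Let all entries of $B$ be one. Its controllability Gramian $W$ is positive definite. Draw $c_j=v_j^\T W^{-1/2}$ with independent $v_j\sim\mathcal{N}(0,I_n)$, so that $J_T(j)=\norm{v_j}^2$. Fix a seed that is correct almost surely. A reading of sensor $j$ is a linear query about $v_j$.

If $qL<np$, every run leaves some sensor with $\Pi_j\ne I_n$. Call such sensors \emph{open}, and condition on answers in the event of Lemma~\ref{le:gauss}(2). If an open sensor is not selected, then with positive conditional probability it has strictly the largest cost. If all open sensors are selected, then every unselected sensor has cost above $1$. With positive conditional probability, a selected open sensor then has cost below $1$. In either case the procedure errs with positive probability, a contradiction.

\emph{The bound $(n-1)m$, and part 2.} Fix a sensor $j$ and set $c_j=[\mathbf{1}\ \ 0]$. Fix a nonzero last row of $B$. Let every other sensor be the positive multiple of $e_n^\T$ that has cost $1$. The observability Gramian $Q'$ of $(A',\mathbf{1})$ is positive definite. Draw $B'=(Q')^{-1/2}V$, where $V$ has independent standard normal entries. Then $J_T(j)=\norm{V}^2$. An optimal selection contains $j$ if $\norm{V}>1$, and omits $j$ if $\norm{V}<1$.

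Only the readings of sensor $j$ carry information about $V$, and they are linear in $V$. Fix a seed that is correct almost surely, and suppose that every run reads sensor $j$ fewer than $(n-1)m$ times. On the event of Lemma~\ref{le:gauss}(2), both $\norm{V}<1$ and $\norm{V}>1$ then have positive conditional probability, a contradiction. This completes part 1. For part 2, fix a seed that works for all $p$ choices of $j$. Its schedule must read every sensor at least $(n-1)m$ times.

\emph{Part 3.} Run the procedure on the system in which all entries of $B$ are one and all sensors equal $e_n^\T$. Suppose that an unselected sensor $j$ is read fewer than $(n-1)m$ times. Then there is a nonzero $Z\in\R^{(n-1)\times m}$ with
\[
\sum_{l=0}^{t-1}\mathbf{1}(A')^{t-1-l}Zu(l)=0\qquad\text{at every time $t$ at which $j$ is read.}
\]
For each nonzero row $Z_i$ of $Z$, replace row $i$ of $B$ by $\sigma Z_i$, where $\sigma>0$, and add $e_i^\T$ to $c_j$. The new system lies in $\mathcal{C}$. It gives the same readings, and hence the same run and the same selection.

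The costs of the other sensors are unchanged, while $g_j(i)$ changes by $\sigma\mathbf{1}(A')^iZ$. This is nonzero for some $i\le n-2$, because $(A',\mathbf{1})$ is observable. For large $\sigma$, sensor $j$ is strictly the best, a contradiction. So each of the $p-p'$ unselected sensors is read at least $(n-1)m$ times.
\end{proof}

\begin{corollary}\label{co}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item The least length of a procedure that solves evaluation on all systems is $n(m+p+1)$ for $q=1$, and $n(m+2)$ for $q=p$. For every $q$, Algorithm~\ref{al:main} is within a factor $2$ of the least length.
\item On controllable systems, the least length for evaluation is $(1+o(1))L_0$ as $\min\{n,m\}\to\infty$, uniformly in $p$ and $q$.
\item Under the conditions of Theorem~\ref{th:select}, Algorithm~\ref{al:main} is within a factor $5$ of the least length for selection. On controllable systems, Algorithm~\ref{al:shared} is within a factor $1+1/q+o(1)$ as $\min\{n,m\}\to\infty$.
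\end{enumerate}
\end{corollary}
\begin{proof}
We have $L_1=L_0$ for $q\in\{1,p\}$, and $L_1\le n(m+2)+np/q\le2L_0$ for every $q$. Parts 1 and 2 thus follow from Theorems~\ref{th:main}--\ref{th:eval}. For part 3, combine Theorem~\ref{th:select}(1) with
\[
L_1\le2(n-1)m+\frac{3np}{q},\qquad
L_0\le\Big(1+\frac1q\Big)\frac{n(m+2)}{(n-1)m}\max\Big\{(n-1)m,\frac{np}{q}\Big\}.\qedhere
\]
\end{proof}

\begin{remark}
The examples behind Theorems~\ref{th:eval} and~\ref{th:select}(1) are almost surely observable from a known set of at most two sensors. These two bounds therefore persist when an observable set is given, as it is in \cite{fv}.
\end{remark}

\begin{remark}
Our guarantees hold almost surely for each fixed system. They do not say that the data are informative in the sense of \cite{informativity}, which would require the selection to be optimal for every system consistent with the data. That stronger property cannot be guaranteed at our lengths in general. For the system in the proof of Theorem~\ref{th:select}(3), any data set that has it contains at least $(n-1)m(p-p')$ readings, however it was produced.
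\end{remark}

\section{Examples}

Table~\ref{tab} evaluates the bounds at the dimensions of the two examples in \cite{fv}. The entries come from the formulas and are not simulation results. Theorem~\ref{th:main} with a single channel covers all candidates in fewer steps than the rank condition of \cite{fv} requires for one candidate.

\begin{table}[ht]
\centering
\caption{Experiment lengths at the dimensions of the examples in \cite{fv}.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Power system & Large-scale system\\
$(n,m,p,p',N)$ & $(20,10,20,12,4)$ & $(50,10,50,20,6)$\\
\midrule
Rank condition of \cite{fv}, samples per candidate & 1830 & 6105\\
\cite{shortest} sensor by sensor, $q=1$, worst case & 5000 & 30500\\
Theorem~\ref{th:main}, all candidates, $q=1$ & 620 & 3050\\
Theorem~\ref{th:main}, all candidates, $q=p'$ & 260 & 700\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

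Given an order bound and noise-free data, the $\mathcal{H}_2$-optimal sensors of an unknown linear system can be found almost surely in $O(nm+np/q)$ steps, with no observability or excitation hypothesis. This order is optimal for $n\ge2$ and horizons of at least $n$. With one channel and nonzero sensor rows, evaluating all costs at all horizons takes exactly $n(m+p+1)$ steps in the worst case.

The exact length for selection at a single horizon remains open, as does the extension of Theorem~\ref{th:shared} to uncontrollable systems. Our tests also rely on exact solvability, and we make no claim about their conditioning. How much of the saving survives measurement noise is a question for future work.

\end{document}
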